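\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\kl}{\operatorname{kl}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Adaptive scaling of the random walk Metropolis algorithm:\\
A dimension-free information bound on the longtime bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the proposal covariance $\Sigma_k/n$ of the random walk Metropolis algorithm on $\R^n$ is tuned from the trajectory, the target measure is in general no longer invariant. We bound the resulting bias for arbitrary tuning rules, with no diminishing adaptation condition. We assume that the target satisfies a logarithmic Sobolev inequality, that its potential has a bounded Hessian which is Lipschitz in Hilbert--Schmidt norm, that the eigenvalues of $\Sigma_k$ stay in a fixed compact subset of $(0,\infty)$, and that the initial density is at most $e^{O(n)}$ times the target. For large $n$, we prove that the long-run average of the Kullback--Leibler divergence of the whole $n$-dimensional law is at most $C(I+e^{-n})$. Here $I$ is the average mutual information between $\Sigma_k$ and the current state, and $C$ does not depend on $n$, although the chain needs of the order of $n$ iterations to relax.

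In particular, under these assumptions, choosing freely among $K\ge2$ covariances at every iteration costs $O(\ln K)$ in time-averaged divergence after $O(n\ln n)$ iterations. This order is attained on Gaussian targets when $K$ lies between a constant and $2^n$. Truncated and randomly jittered Lipschitz versions of the state-dependent strategies of Jourdain, Leli\`evre and Miasojedow are asymptotically exact in total variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

The random walk Metropolis (RWM) algorithm samples a probability density $\pi=e^{-U}$ on $\R^n$ by repeating two operations. From the current state $X_k$, a move to $X_k+Z$ is proposed, where $Z$ is a centered Gaussian vector with covariance $\Sigma/n$. The move is carried out with probability $\alpha(X_k,X_k+Z)$, where
\[
\alpha(x,y)=1\wedge e^{U(x)-U(y)},
\]
and otherwise the chain stays in place. We write $P_\Sigma$ for this kernel. It is reversible with respect to $\pi$ for every positive definite matrix $\Sigma$, and the choice of $\Sigma$ is left to the user.

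For product targets and $\Sigma=\ell^2\Id$, Roberts, Gelman and Gilks \cite{RGG} optimized $\ell$ at equilibrium by means of a diffusion limit. Out of equilibrium, Jourdain, Leli\`evre and Miasojedow obtained a limit which is nonlinear in the sense of McKean \cite{JLM1}. In \cite{JLM2}, they proved that its Kullback--Leibler divergence (or relative entropy) decays exponentially under a logarithmic Sobolev inequality, and they concluded that $\ell$ should follow the state of the chain. Their strategies recompute it at each iteration, either from the observed acceptances or from
\begin{equation}\label{eq:ab}
a(X_k)=\frac{|\nabla U(X_k)|^2}{n},\qquad b(X_k)=\frac{\Delta U(X_k)}{n}.
\end{equation}
The entropy dissipation found in \cite{JLM2} has the right sign for every $\ell$, which suggests that no feedback on $\ell$ can do much harm. But the mean-field limit only describes finitely many coordinates over a finite horizon. For the chain itself, a rule which looks at the state destroys the invariance of $\pi$, and one must ask what is being sampled.

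This is the central question in the theory of adaptive Markov chain Monte Carlo \cite{HST}. The usual answer is to let the adaptation die out, in which case ergodicity holds under stability conditions \cite{AR,AM,RR}; see \cite{LV} for a survey. Recent quantitative bounds also require the adaptation to diminish \cite{BR} or to become rare \cite{HR}. Chains modified by an adversary are studied in \cite{Craiu}, where the conclusion is boundedness in probability. Bounds with the correct dependence on the dimension are known for a fixed proposal \cite{ALPW}.

For adaptation which never stops, information theory offers a first estimate. Let $h_k$ be the relative entropy of the law of $X_k$ with respect to $\pi$. Let $I_k$ be the mutual information between $X_k$ and the matrix $\Sigma_k$ used at iteration $k$. Since every $P_\Sigma$ preserves $\pi$, one has
\[
h_{k+1}\le h_k+I_k .
\]
This is the limit on feedback control of Touchette and Lloyd \cite{TL}; a related bound on selection bias is due to Russo and Zou \cite{RZ}. As RWM needs of the order of $n$ iterations to relax, these errors could add up to $n\sup_kI_k$. Already for one bit per iteration, this is as large as the entropy of a cold start. For the random scan Gibbs sampler, such an accumulation does take place (see Remark~\ref{rem:gibbs}).

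The purpose of this article is to show that, \emph{for RWM, the factor $n$ is absent}. We consider large $n$, targets with a bounded and Lipschitz Hessian which satisfy a logarithmic Sobolev inequality, matrices $\Sigma_k$ bounded from above and from below, and initial densities at most $e^{O(n)}\pi$. Neither a product structure nor log-concavity is needed. Our findings in this setting are as follows.

The main result, stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, is that
\[
\limsup_{N\to\infty}\frac1N\sum_{k<N}h_k\le C\Big(\limsup_{N\to\infty}\frac1N\sum_{k<N}I_k+e^{-n}\Big)
\]
for every adaptation rule, with $C$ independent of $n$. When $I_k$ is bounded, the initial condition is forgotten at the rate $e^{-ck/n}$, and the squared Wasserstein distance obeys a dimension-free bound at each iteration. This is a counterpart of \cite[Theorem~2]{JLM2} for the algorithm itself, in finite dimension and with feedback.

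In Section~\ref{sec:practice}, we turn to tuning strategies. After $O(n\ln n)$ iterations, the time-averaged entropy is $O(\ln K)$ for any rule which selects among $K\ge2$ candidates. It is $O(r\ln n)$ for any rule with values in a Lipschitz family with $r$ parameters. It is $O(1/n)$ for truncated and jittered step sizes which are Lipschitz functions of $(\sqrt a,b)$. We finally show that the linear dependence on the information cannot be improved.

\section{Entropy bound for the adaptive RWM algorithm}\label{sec:main}

In this section, we state the main theorem and give a heuristic explanation of it.

\subsection{The adaptive RWM algorithm and the main result}

We identify measures with their densities and write $\langle\mu,\phi\rangle=\int\phi\,d\mu$. The relative entropy is $H(\mu|\nu)=\langle\mu,\ln(\mu/\nu)\rangle$, and $W_2$ is the quadratic Wasserstein distance for the Euclidean norm, with no normalization by $n$. The operator and Hilbert--Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

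We assume that $U$ is of class $C^2$ and that, for some $L\ge1$ and $M\ge0$,
\begin{equation}\label{eq:H1}
\|\nabla^2U(x)\|\le L,\qquad \|\nabla^2U(x)-\nabla^2U(y)\|_{\rm HS}\le M|x-y|\qquad(x,y\in\R^n).
\end{equation}
We also assume a logarithmic Sobolev inequality with constant $\rho>0$: for all probability densities $\mu$,
\begin{equation}\label{eq:H2}
H(\mu|\pi)\le\frac1{2\rho}\int\Big|\nabla\ln\frac\mu\pi\Big|^2d\mu .
\end{equation}
These assumptions hold with constants independent of $n$ for the product targets for which exponential convergence is proved in \cite{JLM2}. They also hold for regression posteriors $U(x)=|x|^2/2+\sum_j\chi_j((Qx)_j)+\text{const}$, provided that $\|Q\|$ is bounded and the $\chi_j$ are convex with uniformly bounded second and third derivatives.

Fix $0<\ell_-\le\ell_+$, and let $\mathcal S$ be the set of symmetric matrices such that $\ell_-^2\Id\le\Sigma\le\ell_+^2\Id$. An \emph{adaptive RWM algorithm} is a sequence $(X_k,\Sigma_k)_{k\ge0}$ with values in $\R^n\times\mathcal S$, adapted to a filtration $(\mathcal F_k)_{k\ge0}$, such that
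\[
\P(X_{k+1}\in\cdot\mid\mathcal F_k)=P_{\Sigma_k}(X_k,\cdot).
\]
Thus $\Sigma_k$ may depend on the current state, on the whole past and on additional randomness. We denote by $\psi_k$ the law of $X_k$, and assume that, for some $R\ge0$,
\begin{equation}\label{eq:H3}
\psi_0\le e^{Rn}\pi .
\end{equation}
By \eqref{eq:growth} below, this allows the usual cold start $\mathcal N(x_0,\Id/(2L))$, with $x_0$ at distance $O(\sqrt n)$ from the mean of $\pi$. We set
\[
h_k=H(\psi_k|\pi),\qquad I_k=I(\Sigma_k;X_k)=\E\big[H(\psi_k^{\Sigma_k}|\psi_k)\big],
\]
where $\psi_k^{\Sigma}$ is the conditional law of $X_k$ given $\Sigma_k=\Sigma$.

Throughout, $c$, $C$ and $n_0$ denote positive constants which depend only on $(L,M,\rho,R,\ell_-,\ell_+)$. The values of $c$ and $C$ may change from line to line.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H1}, \eqref{eq:H2}, \eqref{eq:H3} and $n\ge n_0$. Every adaptive RWM algorithm has the following properties.
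\begin{enumerate}
\item[(i)] For all $N\ge1$,
\[
\frac1N\sum_{k=0}^{N-1}h_k\le C\Big(\frac1N\sum_{k=0}^{N-1}I_k+e^{-n}+\frac{nh_0}{N}\Big).
\]
\item[(ii)] Suppose that $I_k\le I$ for all $k\ge k_0$, and set $\beta_k=I+e^{-n}+h_{k_0}e^{-c(k-k_0)/n}$. Then, for all $k\ge k_0$,
\[
\frac1n\sum_{j=k}^{k+n-1}h_j\le C\beta_k,\qquad W_2^2(\psi_k,\pi)\le C\beta_k,\qquad h_k\le C\sqrt n\,\beta_k .
\]
\item[(iii)] Let $\tilde\Sigma_k\in\mathcal S$ be $\mathcal F_k$-measurable, with $\|\tilde\Sigma_k-\Sigma_k\|\le\varepsilon$ for all $k$. Then (i) and (ii) remain true when $I_k$ is replaced by $I(\tilde\Sigma_k;X_k)+n^4\varepsilon$.
\end{enumerate}
\end{theorem}

Only the information between the current matrix and the current state enters the bounds. The memory of the rule and the frequency of its changes play no role. Part (iii) is meant for deterministic rules with continuous values, for which $I_k$ may be infinite. We make no attempt to optimize the constants, and the proof does not give a polynomial dependence on $L/\rho$.

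\subsection{A formal derivation of the bound}

The computation of this subsection is heuristic and is not used later. Let us neglect the potential and pass to continuous time. The density of the state then solves
\[
\partial_t\psi=\tfrac12\E\big[\operatorname{div}(\Sigma\nabla\psi^\Sigma)\big].
\]
The same equation holds for the convolutions $\psi_s$ and $\psi^\Sigma_s$ of $\psi$ and $\psi^\Sigma$ with $\mathcal N(0,s\Id)$. An integration by parts and Young's inequality give
\[
\frac{d}{dt}\int\psi_s\ln\psi_s\le-\frac{\ell_-^2}4\,\E\int|\nabla\ln\psi^\Sigma_s|^2\psi_s^\Sigma+\frac{\ell_+^2}4\,\E\int\Big|\nabla\ln\frac{\psi^\Sigma_s}{\psi_s}\Big|^2\psi_s^\Sigma .
\]
By de Bruijn's identity, both terms are derivatives with respect to $s$. The first one measures the entropy erased by the noise at scale $s$, and the second one the information about $\Sigma$ erased at that scale. Information can be erased only once, so the second term integrates over $s$ to at most a multiple of $I(\Sigma;X)$. This suggests using as a Lyapunov function the sum of the entropies over many levels of noise.

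Telescoping information along a noise channel is a known device in the study of measure decompositions; see for instance \cite{Eldan}. The difficulty here is that $P_\Sigma$ is nonlocal and does not commute with convolutions. A comparison with a diffusion would leave errors which do not vanish with $I_k$, so we work with $P_\Sigma$ directly.

\section{Longtime behavior of the adaptive dynamics}\label{sec:proof}

In this section, we prove Theorem~\ref{thm:main}. After a translation, we may assume that $\pi$ is centered.

We use freely the chain rule, the joint convexity and the data processing inequality for $H$, as well as the bound $\int(\sqrt\mu-\sqrt\nu)^2\le H(\mu|\nu)$. In particular, for every $\nu$,
\begin{equation}\label{eq:golden}
\E\big[H(\psi_k^{\Sigma_k}|\nu)\big]=H(\psi_k|\nu)+I_k .
\end{equation}
We also recall two facts \cite{BGL,OV}. A density whose potential has Hessian at least $\kappa\Id$, with $\kappa>0$, satisfies a logarithmic Sobolev inequality with constant $\kappa$. This inequality for a measure $\nu$ implies the Poincar\'e inequality $\Var_\nu(\phi)\le\kappa^{-1}\langle\nu,|\nabla\phi|^2\rangle$ and the transport inequality $W_2^2(\cdot,\nu)\le2\kappa^{-1}H(\cdot|\nu)$.

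\subsection{Preliminary estimates}

We begin with rough bounds, which are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:apriori}
For all $x\in\R^n$,
\begin{equation}\label{eq:growth}
c|x|^2-Cn\le U(x)\le C(n+|x|^2),\qquad c|x|-C\sqrt n\le|\nabla U(x)|\le C(\sqrt n+|x|).
\end{equation}
Every adaptive RWM algorithm satisfies $\E[e^{c|X_k|^2}]\le e^{Cn}$ for all $k\ge0$. Moreover, there is a constant $C_1$ such that $\nu=\pi$ and $\nu=\psi_k$, $k\ge1$, satisfy
\begin{equation}\label{eq:regular}
e^{-C_1n(n+|x|^2)}\le\nu(x)\le e^{C_1n^2}.
\end{equation}
\end{lemma}

Let $(B_s)_{s\ge0}$ be a standard Brownian motion in $\R^n$, independent of everything else. If $X$ has law $\mu$, we denote by $\mu_s$ the law of $X+B_s$, and by $\mu_s^y$ the conditional law of $X$ given $X+B_s=y$. In particular, $\mu_0^y=\delta_y$. We set
\[
\pi_s=e^{-U_s},\qquad H_s(\mu)=H(\mu_s|\pi_s),\qquad s_*=\frac1{4L}.
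\]
The function $s\mapsto H_s(\mu)$ is nonincreasing. The next lemma is proved in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:smooth}
Let $0\le s\le s_*$ and $H_0(\mu)<\infty$.
\begin{enumerate}
\item[(i)] One has $\nabla U_s(y)=\langle\pi_s^y,\nabla U\rangle$, and $\Var_{\pi_s^y}(z\cdot\nabla U)\le L|z|^2$ for all $z\in\R^n$. Moreover, $\|\nabla^2U_s\|\le2L$ and $|\nabla U_s(y)|\le C(\sqrt n+|y|)$.
\item[(ii)] $\int W_2^2(\mu_s^y,\pi_s^y)\,\mu_s(dy)\le4s\,(H_0(\mu)-H_s(\mu))$.
\item[(iii)] $H_s(\mu)\le H_0(\mu)/(1+\rho s)$.
\item[(iv)] If $s>0$, then $W_2(\mu,\pi)\le\sqrt{2H_s(\mu)/\rho}+4\sum_{j\ge1}\sqrt{2^{-j}s\,H_{2^{-j}s}(\mu)}$.
\end{enumerate}
\end{lemma}

The last preliminary fact rests on the slice representation which is used in \cite{Bax,RU} to prove the positivity of Metropolis kernels.

\begin{lemma}\label{lem:recover}
For every $\Sigma\in\mathcal S$ and every $\mu$, one has $H(\mu|\mu P_\Sigma)+H(\mu P_\Sigma|\pi)\le H(\mu|\pi)$.
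\end{lemma}

\begin{proof}
Let $Z_1,Z_2$ be independent with law $\mathcal N(0,\Sigma/(2n))$. Given $X$, set $V=X+Z_1$ and draw $T$ uniformly in $(0,\pi(X))$. One step of $P_\Sigma$ moves to $V+Z_2$ if $\pi(V+Z_2)>T$, and stays at $X$ otherwise. Define an observation by $\mathcal O=(V,T)$ in the first case and $\mathcal O=X$ in the second.

Given $(X,V,T)$, the probability of the first case does not depend on $X$. In that case, the new state has law $\mathcal N(V,\Sigma/(2n))$ conditioned on $\{\pi>T\}$. This is also the conditional law of $X$ given $(V,T)$ when $X\sim\pi$. In both cases, the new state is therefore drawn from $\pi(\cdot\,|\,\mathcal O)$. By the chain rule,
\[
H(\mu|\pi)=H\big(\mathrm{Law}_\mu(\mathcal O)\,\big|\,\mathrm{Law}_\pi(\mathcal O)\big)+\E_\mu\big[H\big(\mu(\cdot\,|\,\mathcal O)\,\big|\,\pi(\cdot\,|\,\mathcal O)\big)\big].
\]
The first term is at least $H(\mu P_\Sigma|\pi)$ by data processing. The second is at least $H(\mu|\mu P_\Sigma)$ by convexity.
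\end{proof}

We now fix a constant $A\ge1$ and set
\[
\tau(\mu)=e^{-2n}+\int_{|x|>A\sqrt n}|x|^2\,\mu(dx).
\]
By Lemma~\ref{lem:apriori} and Gaussian tail bounds, we can choose $A$ so that, for all $k\ge0$, $s\le s_*$, $\Sigma\in\mathcal S$ and $Z_1\sim\mathcal N(0,\Sigma/(2n))$,
\begin{equation}\label{eq:tails}
\tau(\psi_k)\le Ce^{-2n},\qquad \P(|B_s|>A\sqrt n)+\P(|Z_1|>A)\le e^{-6n}.
\end{equation}
Finally, let $\nu$ satisfy \eqref{eq:regular}, and let $\gamma$ be a centered Gaussian measure, possibly degenerate, with covariance at most $C\Id$. Jensen's inequality for the lower bounds, and \eqref{eq:regular} for the upper bounds, give
\begin{equation}\label{eq:logbound}
\Big|\ln\frac{\nu*\gamma}{\pi*\gamma}(x)\Big|\le Cn(n+|x|^2).
\end{equation}

\subsection{Entropy dissipation for a fixed proposal}

Set $\delta=\ell_-^2/(2n)$ and $q=\lceil\ell_+^2/\ell_-^2\rceil$, so that
\begin{equation}\label{eq:sandwich}
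\delta\,\Id\le\frac{\Sigma}{2n}\le q\delta\,\Id\qquad(\Sigma\in\mathcal S).
\end{equation}
For a probability density $\nu$ satisfying \eqref{eq:regular} and an integer $m\ge1$, we introduce the test function
\[
\phi_\nu^m(x)=\sum_{i=0}^{m-1}\E\Big[\ln\frac{\nu_{i\delta}}{\pi_{i\delta}}(x+B_{i\delta})\Big].
\]
It does not depend on $\Sigma$, which is what makes the following estimate useful.

\begin{proposition}\label{prop:key}
There is a constant $s_0\in(0,s_*\wedge\frac{\ell_-^2}{2}]$ with the following property. Let $n\ge n_0$, $1\le m\le s_0/\delta$ and $\Sigma\in\mathcal S$. If $\nu$ satisfies \eqref{eq:regular} and $H(\mu|\pi)<\infty$, then
\[
\langle\mu P_\Sigma-\mu,\phi_\nu^m\rangle\le-c\,\frac mn\,H(\mu|\pi)+C\,H(\mu|\nu)+Cn^2\tau(\mu).
\]
\end{proposition}

We treat one level of noise $s\in[0,s_*]$ at a time. Notice that $\mu$ has a finite second moment by the transport inequality, so that $H(\mu|\nu)<\infty$ by \eqref{eq:logbound}.

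Let $X\sim\mu$ and $Z_1,Z_2\sim\mathcal N(0,\Sigma/(2n))$ be independent, and set
\[
Y=X+B_s,\qquad Z=Z_1+Z_2,\qquad f=\frac{\mu_s}{\pi_s},\qquad g=\frac{\nu_s}{\pi_s},\qquad D(y,y')=\ln\frac{g(y')}{g(y)}.
\]
Let $\omega(dy,dy')=\varphi(y'-y)\,dy\,dy'$, where $\varphi$ is the density of $Z$. Seen through the noise, the acceptance probability becomes
\[
\bar\alpha_\mu(y,y')=\int\alpha(x,x+y'-y)\,\mu_s^y(dx),
\]
and we define $\bar\alpha_\pi$ in the same way from $\pi_s^y$. The corresponding fluxes are
\[
F(y,y')=\mu_s(y)\bar\alpha_\mu(y,y'),\qquad J(y,y')=\pi_s(y)\bar\alpha_\pi(y,y')=\E\big[\pi(y-B_s)\wedge\pi(y'-B_s)\big].
\]
Both $\omega$ and $J$ are symmetric. The contribution of the level $s$ to the left-hand side in Proposition~\ref{prop:key} is
\[
T_s=\E\big[\alpha(X,X+Z)D(Y,Y+Z)\big]=\int FD\,d\omega .
\]
Writing $\kl(p,p')$ for the relative entropy between two Bernoulli laws, we compare $T_s$ with three nonnegative quantities:
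\begin{align*}
\mathcal E_s&=\int J\big(\sqrt{f(y)}-\sqrt{f(y')}\big)^2d\omega+\int F\ln\cosh(D/2)\,d\omega,\\
\mathcal I_s&=H(\mu_s|\nu_s)-H(\mu_{s+q\delta}|\nu_{s+q\delta}),\\
\mathcal K_s&=\E\big[\kl\big(\tfrac12\bar\alpha_\mu(Y,Y+Z),\tfrac12\bar\alpha_\pi(Y,Y+Z)\big)\big].
\end{align*}
They measure, respectively, the dissipation, the information erased near the level $s$, and the failure of $P_\Sigma$ to commute with the noise.

\begin{lemma}\label{lem:pair}
One has $T_s+\frac16\mathcal E_s\le4\mathcal I_s+6\mathcal K_s$.
\end{lemma}

\begin{proof}
We consider two laws for a triple $(y,y',\epsilon)\in\R^n\times\R^n\times\{0,1\}$. Under both, $y'-y$ is independent of $y$ and distributed as $Z$. Under the first, $y\sim\mu_s$, and $\epsilon=1$ with conditional probability $\frac12\bar\alpha_\mu(y,y')$. Under the second, $y\sim\nu_s$, and $\epsilon=1$ with conditional probability $\frac12\bar\alpha_\pi(y,y')$. The relative entropy of the first law with respect to the second is $H(\mu_s|\nu_s)+\mathcal K_s$.

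When $\epsilon=1$, let us forget the order of the pair $(y,y')$. What remains still determines the midpoint, which is $y$ plus an independent Gaussian vector with covariance $\Sigma/(4n)\le q\delta\,\Id$. The relative entropy of what remains is thus at least $H(\mu_{s+q\delta}|\nu_{s+q\delta})$.

Set $F^*(y,y')=F(y',y)$. Given $\epsilon=1$ and the unordered pair, the order $(y,y')$ has probability $F/(F+F^*)$ under the first law. Since $J$ is symmetric, it has probability $g(y)/(g(y)+g(y'))=1/(1+e^D)$ under the second. The chain rule yields
\[
\frac12\int F\Big(\ln\frac{2F}{F+F^*}+\ln\frac{1+e^D}2\Big)d\omega\le\mathcal I_s+\mathcal K_s .
\]
Now $\ln\frac{1+e^D}2=\frac D2+\ln\cosh\frac D2$. By symmetrization and Pinsker's inequality,
\[
\int F\ln\frac{2F}{F+F^*}\,d\omega\ge\frac14\int\frac{(F-F^*)^2}{F+F^*}\,d\omega\ge\frac14\int(\sqrt F-\sqrt{F^*})^2d\omega .
\]
Consequently,
\[
T_s+\frac12\int(\sqrt F-\sqrt{F^*})^2d\omega+2\int F\ln\cosh(D/2)\,d\omega\le4\mathcal I_s+4\mathcal K_s .
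\]
Finally, $\int(\sqrt F-\sqrt{Jf(y)})^2d\omega=\E[(\sqrt{\bar\alpha_\mu}-\sqrt{\bar\alpha_\pi})^2(Y,Y+Z)]\le2\mathcal K_s$. Using this bound and its symmetric version, we get
\[
\int J\big(\sqrt{f(y)}-\sqrt{f(y')}\big)^2d\omega\le3\int(\sqrt F-\sqrt{F^*})^2d\omega+12\mathcal K_s ,
\]
and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:coin}
One has $\mathcal K_s\le\frac{Cs}n\,(H_0(\mu)-H_s(\mu))$.
\end{lemma}

\begin{proof}
The quantity $\kl(p,p')$ is at most $\frac18$ times the squared difference of the log-odds of $p$ and $p'$. For $u\le0$, the log-odds of $e^u/2$ is a $2$-Lipschitz function of $u$. Hence, for $x,x^*,z\in\R^n$,
\[
\kl\big(\tfrac12\alpha(x,x+z),\tfrac12\alpha(x^*,x^*+z)\big)\le\tfrac12\zeta(z)^2,
\]
where $\zeta(z)=U(x+z)-U(x)-U(x^*+z)+U(x^*)$.

By \eqref{eq:H1}, $|\nabla\zeta|\le L|x-x^*|$ and $\|\nabla^2\zeta\|_{\rm HS}\le M|x-x^*|$. The Gaussian Poincar\'e inequality gives $\Var(\zeta(Z))\le\ell_+^2L^2|x-x^*|^2/n$. Since $\zeta(0)=0$, we also have
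\[
|\E[\zeta(Z)]|=\frac1{2n}\Big|\int_0^1\E\big[\operatorname{tr}\big(\Sigma\,\nabla^2\zeta(\sqrt u\,Z)\big)\big]du\Big|\le\frac{\ell_+^2M}{2\sqrt n}\,|x-x^*| .
\]
Thus $\E[\zeta(Z)^2]\le C|x-x^*|^2/n$. We integrate against an optimal coupling of $\mu_s^y$ and $\pi_s^y$, use the joint convexity of $\kl$, and conclude by Lemma~\ref{lem:smooth}(ii).
\end{proof}

The third lemma says that the dissipation controls the entropy erased between the levels $s$ and $s+\delta$.

\begin{lemma}\label{lem:coercive}
For $n\ge n_0$, one has $H_s(\mu)-H_{s+\delta}(\mu)\le C\big(\mathcal E_s+\mathcal I_s+n\tau(\mu)\big)$.
\end{lemma}

\begin{proof}
Set $V=Y+Z_1$. Let $\hat\mu_v$, $\hat\nu_v$ and $\hat\pi_v$ be the conditional laws of $Y$ given $V=v$ when $Y$ has law $\mu_s$, $\nu_s$ and $\pi_s$, respectively. Unless otherwise stated, expectations are taken with $Y\sim\mu_s$. By the chain rule and \eqref{eq:sandwich},
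\begin{equation}\label{eq:fibre}
H_s(\mu)-H_{s+\delta}(\mu)\le\E[H(\hat\mu_V|\hat\pi_V)],\qquad \E[H(\hat\mu_V|\hat\nu_V)]\le\mathcal I_s .
\end{equation}
The measure $\hat\pi_v$ is the law of $v+Z_2$ reweighted by $e^{-U_s}$. The densities of $\hat\mu_V$ and $\hat\nu_V$ with respect to $\hat\pi_V$ are $\hat f=f/\langle\hat\pi_V,f\rangle$ and $\hat g=g/\langle\hat\pi_V,g\rangle$.

We need three Gaussian estimates. First, for every $w\in\R^n$, the set
\[
\mathcal Z(w)=\{z:|z|\le A,\ w\cdot z\le0\}
\]
contains $Z_2$ with probability at least $1/4$. Second, by Lemma~\ref{lem:smooth}(i), for $n\ge n_0$,
\begin{equation}\label{eq:expmom}
\E\big[e^{2|U_s(v+Z_2)-U_s(v)|}\big]\le C\qquad\text{if }|v|\le3A\sqrt n .
\end{equation}
Third, $1_{\{w\cdot Z_2\le u\}}\le e^{2u-w\cdot Z+w\cdot(Z_1-Z_2)}$, and $Z_1-Z_2$ is independent of $Z$. Hence, when $|w|/\sqrt n$ and $u$ are bounded by constants,
\begin{equation}\label{eq:dom}
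\P(w\cdot Z_2\le u\mid Z)\le Ce^{-(w\cdot Z)^+}.
\end{equation}
We also introduce the event $\Omega=\{|X|\le A\sqrt n,\ |B_s|\le A\sqrt n,\ |Z_1|\le A\}$, on which $|V|\le3A\sqrt n$. By \eqref{eq:tails}, independence and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:offOmega}
\E\big[(n+|Y|^2+|V|^2)1_{\Omega^c}\big]\le C\tau(\mu).
\end{equation}

\emph{Step 1: large values of $\hat g$.} We work on $\Omega$. Let $\E'$ denote the expectation in $Z_2$ alone, conditioned on $Z_2\in\mathcal Z(\nabla U(X))$. By \eqref{eq:expmom},
\[
\langle\hat\pi_V,g\rangle\ge c\,\E'\big[g(V+Z_2)\,e^{U_s(V)-U_s(V+Z_2)}\big].
\]
Jensen's inequality and \eqref{eq:expmom} then give $\ln\langle\hat\pi_V,g\rangle\ge\E'[\ln g(Y+Z)]-C$. Write $D=D(Y,Y+Z)$. Since $|D|\le2\ln\cosh(D/2)+2$, there is a constant $\theta\ge2$ such that
\[
\ln\hat g(Y)\le\frac\theta2+2\,\E'[\ln\cosh(D/2)].
\]
It follows that
\[
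\E\big[\ln\hat g(Y)\,1_{\{\ln\hat g(Y)>\theta\}}1_\Omega\big]\le16\,\E\big[\ln\cosh(D/2)\,1_{\{|X|\le A\sqrt n,\ |Z|\le2A,\ \nabla U(X)\cdot Z_2\le0\}}\big].
\]
We apply \eqref{eq:dom} conditionally on $(X,Y)$, with $w=\nabla U(X)$. For $|Z|\le2A$, one has $e^{-(w\cdot Z)^+}\le C\alpha(X,X+Z)$, so the right-hand side is at most $C\int F\ln\cosh(D/2)\,d\omega$. Outside $\Omega$, \eqref{eq:logbound} gives $\ln\hat g(Y)\le Cn(n+|Y|^2+|V|^2)$. With \eqref{eq:offOmega}, we obtain
\begin{equation}\label{eq:step1}
\E\big[\ln\hat g(Y)\,1_{\{\ln\hat g(Y)>\theta\}}\big]\le C\mathcal E_s+Cn\tau(\mu).
\end{equation}

\emph{Step 2: the variance of $\hat f^{1/2}$.} This variance under $\hat\pi_V$ is at most $1$, so the event $\{|V|>3A\sqrt n\}$ contributes at most $C\tau(\mu)$ to its expectation. Suppose that $V=v$ with $|v|\le3A\sqrt n$, and let $\mathcal B$ be the closed ball with center $v$ and radius $A$. Then
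\begin{equation}\label{eq:varsplit}
\Var_{\hat\pi_v}(\hat f^{1/2})\le\inf_{u\in\R}\int_{\mathcal B}(\hat f^{1/2}-u)^2d\hat\pi_v+\hat\mu_v(\mathcal B^c)+2\hat\pi_v(\mathcal B^c).
\end{equation}
Indeed, this is trivial if $\hat\pi_v(\mathcal B)<1/2$, and otherwise the infimum is attained at some $u\in[0,\sqrt2]$.

By \eqref{eq:expmom}, the density of $\hat\pi_v$ with respect to the law of $v+Z_2$ is bounded in $L^2$. Hence $\hat\pi_v(\mathcal B^c)\le Ce^{-3n}$. The expectation of $\hat\mu_V(\mathcal B^c)$ is $\P(|Z_1|>A)\le e^{-6n}$.

In the infimum, we take $u=\hat f^{1/2}(v+Z_2)$ and average over $Z_2\in\mathcal Z(\nabla U_s(v))$. We then integrate over $V$. The law of $V$ under $\mu_s$ has density $\langle\hat\pi_v,f\rangle$ with respect to its law under $\pi_s$, and $\nabla U_s$ is $2L$-Lipschitz. So the first term in \eqref{eq:varsplit} contributes at most
\[
4\,\E_{Y\sim\pi_s}\Big[\big(\sqrt{f(Y)}-\sqrt{f(Y+Z)}\big)^2\,1_{\{|Y|\le4A\sqrt n,\ |Z|\le2A,\ \nabla U_s(Y)\cdot Z_2\le2LA^2\}}\Big].
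\]
For $|z|\le2A$, Jensen's inequality and Lemma~\ref{lem:smooth}(i) give
\[
\bar\alpha_\pi(y,y+z)\ge\exp\Big(-\langle\pi_s^y,(z\cdot\nabla U)^+\rangle-\frac L2|z|^2\Big)\ge c\,e^{-(z\cdot\nabla U_s(y))^+}.
\]
By \eqref{eq:dom} with $w=\nabla U_s(Y)$, the last expectation is therefore at most $C\int J(\sqrt{f(y)}-\sqrt{f(y')})^2d\omega$. We have proved that
\begin{equation}\label{eq:step2}
\E\big[\Var_{\hat\pi_V}(\hat f^{1/2})\big]\le C\mathcal E_s+C\tau(\mu).
\end{equation}

\emph{Step 3: conclusion.} For $u\ge0$, one has $u\ln u-u+1\le C(\sqrt u-1)^2+u\ln u\,1_{\{\ln u>2\theta\}}$. Moreover, $\langle\hat\pi_V,(\hat f^{1/2}-1)^2\rangle\le2\Var_{\hat\pi_V}(\hat f^{1/2})$. Hence
\[
\E[H(\hat\mu_V|\hat\pi_V)]\le C\,\E\big[\Var_{\hat\pi_V}(\hat f^{1/2})\big]+\E\big[\ln\hat f(Y)\,1_{\{\ln\hat f(Y)>2\theta\}}\big].
\]
Write $\ln\hat f(Y)=\xi+\ln\hat g(Y)$, where $\xi=\ln\frac{d\hat\mu_V}{d\hat\nu_V}(Y)$. The last term is at most
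\[
2\,\E\big[\xi1_{\{\xi>\theta\}}\big]+2\,\E\big[\ln\hat g(Y)\,1_{\{\ln\hat g(Y)>\theta\}}\big].
\]
Since $u\ln u\le2(u\ln u-u+1)$ for $u\ge e^2$, we have $\E[\xi1_{\{\xi>\theta\}}]\le2\,\E[H(\hat\mu_V|\hat\nu_V)]$. The lemma now follows from \eqref{eq:fibre}, \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Lemmas~\ref{lem:pair}, \ref{lem:coin} and~\ref{lem:coercive} give, for all $s\le s_*$,
\[
T_s\le-c\big(H_s(\mu)-H_{s+\delta}(\mu)\big)+C\mathcal I_s+\frac{Cs}n\big(H_0(\mu)-H_s(\mu)\big)+Cn\tau(\mu).
\]
We sum over $s=i\delta$, $0\le i<m$, where $m\delta\le s_0\le s_*$. The first two terms telescope, and $\sum_i\mathcal I_{i\delta}\le qH(\mu|\nu)$. Since $m\le Cns_0$, we obtain
\[
\langle\mu P_\Sigma-\mu,\phi_\nu^m\rangle\le-(c-Cs_0^2)\big(H_0(\mu)-H_{m\delta}(\mu)\big)+CH(\mu|\nu)+Cn^2\tau(\mu),
\]
with constants which do not depend on $s_0$. We choose $s_0\le s_*\wedge\frac{\ell_-^2}2$ such that $Cs_0^2\le c/2$, and we conclude by Lemma~\ref{lem:smooth}(iii).
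\end{proof}

\subsection{Longtime estimates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_0=\lfloor s_0/\delta\rfloor$, so that $cn\le m_0\le n$ for $n\ge n_0$. Fix $1\le m\le m_0$ and set $\mathcal L^m(\mu)=\sum_{i<m}H_{i\delta}(\mu)$. Since relative entropies are nonnegative,
\begin{equation}\label{eq:tangent}
\mathcal L^m(\mu)\ge\langle\mu,\phi^m_\nu\rangle,\qquad\text{with equality for }\mu=\nu .
\end{equation}

\emph{One iteration.} All the $h_k$ are finite by \eqref{eq:H3} and Lemma~\ref{lem:apriori}. Suppose that $I_k<\infty$. We have $\psi_{k+1}=\E[\psi_k^{\Sigma_k}P_{\Sigma_k}]$. We apply Proposition~\ref{prop:key} with $\mu=\psi_k^{\Sigma_k}$ and $\nu=\psi_{k+1}$, and take expectations. By \eqref{eq:golden}, \eqref{eq:tails} and \eqref{eq:tangent}, there is a constant $C_2$ such that
\[
\mathcal L^m(\psi_{k+1})-\mathcal L^m(\psi_k)\le-c\,\frac mn\,h_k+C_2\big(I_k+H(\psi_k|\psi_{k+1})\big)+Ce^{-n}.
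\]
By convexity, Lemma~\ref{lem:recover} and \eqref{eq:golden},
\[
H(\psi_k|\psi_{k+1})+h_{k+1}\le\E\big[H(\psi_k^{\Sigma_k}|\pi)\big]=h_k+I_k .
\]
Therefore $\mathcal V^m_k=\mathcal L^m(\psi_k)+C_2h_k$ satisfies
\begin{equation}\label{eq:onestep}
\mathcal V^m_{k+1}\le\mathcal V^m_k-c\,\frac mn\,h_k+C(I_k+e^{-n}),
\end{equation}
and this is trivially true if $I_k=\infty$. Since $H_s$ is nonincreasing in $s$, we also have
\begin{equation}\label{eq:compare}
\max\big(h_k,\ mH_{m\delta}(\psi_k)\big)\le\mathcal V_k^m\le Cmh_k .
\end{equation}

\emph{Proof of (i).} It suffices to sum \eqref{eq:onestep} over $k<N$, with $m=m_0$, and to use \eqref{eq:compare} at $k=0$.

\emph{Proof of (ii).} By \eqref{eq:onestep} and \eqref{eq:compare}, for $k\ge k_0$,
\[
\mathcal V_{k+1}^{m_0}\le(1-c/n)\mathcal V_k^{m_0}+C(I+e^{-n}).
\]
Hence $\mathcal V_k^{m_0}\le Cn\beta_k$. Summing \eqref{eq:onestep} over $n$ consecutive iterations gives the first bound.

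Now let $k\ge k_0$, $1\le m\le m_0$ and $d=\lceil\sqrt{mn}\rceil\le n$. There is an index $k'\ge k_0$ in $[k-d,k]$ such that $h_{k'}\le Cn\beta_k/d$. If $k-d\ge k_0$, this follows from the first bound applied at time $k-d$. Otherwise, one can take $k'=k_0$. Using \eqref{eq:onestep} between $k'$ and $k$, we get
\[
\mathcal V_k^m\le Cmh_{k'}+Cd\beta_k\le C\sqrt{mn}\,\beta_k .
\]
For $m=1$, this gives the third bound, $h_k\le C\sqrt n\,\beta_k$. It also gives
\[
H_s(\psi_k)\le C\beta_ks^{-1/2}\qquad(0<s\le s_0).
\]
Indeed, for $s\ge\delta$ we use \eqref{eq:compare} with $m=\lfloor s/\delta\rfloor$, and for $s<\delta$ we use $H_s(\psi_k)\le h_k$. Lemma~\ref{lem:smooth}(iv) with $s=s_0$ then yields $W_2(\psi_k,\pi)\le C\sqrt{\beta_k}$.

\emph{Proof of (iii).} Let $\tilde\psi_{k+1}$ be the law obtained by using $\tilde\Sigma_k$ instead of $\Sigma_k$ at iteration $k$ only. This is again an adaptive RWM algorithm. So Lemma~\ref{lem:apriori} applies to $\tilde\psi_{k+1}$, and \eqref{eq:onestep} holds with $\tilde\psi_{k+1}$ on the left and $I(\tilde\Sigma_k;X_k)$ on the right.

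By \eqref{eq:tangent}, replacing $\tilde\psi_{k+1}$ by $\psi_{k+1}$ increases the left-hand side by at most $\langle\psi_{k+1}-\tilde\psi_{k+1},\phi\rangle$, where $\phi=\phi^m_{\psi_{k+1}}+C_2\phi^1_{\psi_{k+1}}$. By \eqref{eq:logbound} and Lemma~\ref{lem:apriori}, the $L^2$ norm of $\phi$ is at most $Cn^3$ under both laws. Moreover,
\[
\int\Big(\psi_{k+1}^{1/2}-\tilde\psi_{k+1}^{1/2}\Big)^2\le\E\big[H\big(\mathcal N(0,\Sigma_k)\,|\,\mathcal N(0,\tilde\Sigma_k)\big)\big]\le Cn\varepsilon^2 .
\]
By the Cauchy--Schwarz inequality, the increase is at most $Cn^4\varepsilon$. Thus \eqref{eq:onestep} holds with $I(\tilde\Sigma_k;X_k)+n^4\varepsilon$ in place of $I_k$. The proofs of (i) and (ii) use $I_k$ only through \eqref{eq:onestep}.
\end{proof}

\section{Tuning strategies for the RWM algorithm}\label{sec:practice}

In this section, we apply Theorem~\ref{thm:main} to concrete rules, and then discuss its sharpness.

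\subsection{Practical counterparts}

We first consider rules about which nothing is known except the choices open to them.

\begin{corollary}\label{cor:menu}
Under the assumptions of Theorem~\ref{thm:main}, the following bounds hold for all $k\ge Cn\ln n$.
\begin{enumerate}
\item[(a)] Suppose that, at each iteration, the matrix is selected in any way from a list of $K\ge2$ elements of $\mathcal S$. The list may be deterministic, or random and independent of the current state. Then
\[
\frac1n\sum_{j=k}^{k+n-1}h_j+W_2^2(\psi_k,\pi)\le C\ln K .
\]
\item[(b)] Suppose that all the matrices $\Sigma_j$ lie in the range of a fixed map $\Theta:[0,1]^r\to\mathcal S$, with $r\ge1$ and $\|\Theta(u)-\Theta(u')\|\le n|u-u'|_\infty$. Then the same quantity is at most $Cr\ln n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), $I_j$ is at most the conditional mutual information of $\Sigma_j$ and $X_j$ given the list, which is at most $\ln K$. In case (b), we round $\Sigma_j$ to an $n^{-4}$-net of the range of $\Theta$ with at most $(n^5+1)^r$ points, and we use Theorem~\ref{thm:main}(iii). In both cases, we conclude by Theorem~\ref{thm:main}(ii), since $h_0\le Rn$.
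\end{proof}

Case (b) with $r=1$ covers every rule for a scalar step size $\ell_k\in[\ell_-,\ell_+]$. This includes the constant acceptance rate strategy of \cite{JLM2}, implemented by a truncated Robbins--Monro recursion whose gain is never decreased. If $\ell_k$ is restricted to a fixed finite grid, the factor $\ln n$ disappears by (a). We do not claim that this factor is necessary in (b).

In case (a), the entropy inequality also gives, for every Borel set $E$ with $0<\pi(E)<1$,
\[
\frac1n\sum_{j=k}^{k+n-1}\P(X_j\in E)\le\frac{C\ln K}{\ln(1/\pi(E))}.
\]
For fixed $K$, no rule can therefore make the chain spend a nonvanishing fraction of its time in sets whose probability under $\pi$ tends to zero.

We now turn to rules based on macroscopic statistics. By \eqref{eq:H1}, the functions $\sqrt a$ and $b$ defined in \eqref{eq:ab} are Lipschitz with constants $L/\sqrt n$ and $M/\sqrt n$. The next result thus applies to any Lipschitz function of $(\sqrt a,b)$, and in particular to Lipschitz truncations of the step sizes proposed in \cite[Section~4]{JLM2}.

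\begin{corollary}\label{cor:jitter}
Under the assumptions of Theorem~\ref{thm:main}, let $\Lambda:\R^n\to\R$ be $\lambda/\sqrt n$-Lipschitz, and let $\eta>0$. Suppose that $\Sigma_k=\ell_k^2\Id$, where $\ell_k$ is the projection on $[\ell_-,\ell_+]$ of $\Lambda(X_k)+\eta G_k$, and $G_k$ is a standard normal variable independent of $X_k$. Then there is a constant $C'$, which also depends on $\lambda/\eta$, such that for all $k\ge C'n\ln n$,
\[
\frac1n\sum_{j=k}^{k+n-1}h_j\le\frac{C'}n,\qquad\|\psi_k-\pi\|_{\rm TV}\le C'n^{-1/4}.
\]
\end{corollary}

\begin{proof}
By the usual bound for the Gaussian channel and the Poincar\'e inequality for $\pi$,
\[
I_k\le\frac{\Var(\Lambda(X_k))}{2\eta^2}\le\frac{C'}n\big(1+W_2^2(\psi_k,\pi)\big).
\]
Lemma~\ref{lem:apriori} gives $W_2^2(\psi_k,\pi)\le Cn$, so that $I_k\le C'$ for all $k$. By Theorem~\ref{thm:main}(ii), there is $k_0\le C'n\ln n$ such that $W_2^2(\psi_k,\pi)\le C'$ and $h_k\le C'\sqrt n$ for all $k\ge k_0$. Hence $I_k\le C'/n$ for $k\ge k_0$. We apply Theorem~\ref{thm:main}(ii) again from time $k_0$, and conclude by Pinsker's inequality.
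\end{proof}

These strategies thus sample the whole vector with vanishing error, although no Hastings correction is made and the tuning is never switched off.

\subsection{Optimality of the bound in the Gaussian case}

The following example shows that the bias can be proportional to the information, for all orders of magnitude from a large constant to $n$.

\begin{proposition}\label{prop:lower}
Let $\pi=\mathcal N(0,\Id)$ and $\ell_-<\ell_+$, and assume \eqref{eq:H3}. For $r\le n$, let $\Sigma_k$ be the diagonal matrix whose $i$th entry is $\ell_+^2$ if $i\le r$ and $X_k^i>0$, and $\ell_-^2$ otherwise. Then $I_k\le r\ln2$. Moreover, if $r\ge C$,
\[
\liminf_{N\to\infty}\frac1N\sum_{k<N}h_k\ge\liminf_{N\to\infty}\frac1{2N}\sum_{k<N}W_2^2(\psi_k,\pi)\ge cr .
\]
\end{proposition}

\begin{proof}
The matrix $\Sigma_k$ takes at most $2^r$ values, whence the bound on $I_k$. Set
\[
S_k=\sum_{i\le r}X_k^i,\qquad \phi(x)=\sum_{i\le r}\big(\ell_+^2x_i^+-\ell_-^2x_i^-\big).
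\]
Let $Z$ be the increment proposed at iteration $k$, and write $\alpha=\alpha(X_k,X_k+Z)$. A Gaussian integration by parts gives
\[
\E[X_{k+1}-X_k\mid\mathcal F_k]=-\frac{\Sigma_k}n\,\E\big[(X_k+Z)\,\alpha1_{\{\alpha<1\}}\mid\mathcal F_k\big].
\]
With $p_k=\E[\alpha1_{\{\alpha<1\}}\mid\mathcal F_k]\in[0,1]$, we deduce that
\[
n\,\E[S_{k+1}-S_k]\le-\E[p_k\phi(X_k)]+\ell_+^3 .
\]
By Lemma~\ref{lem:apriori}, $|X_k|\le C\sqrt n$ with probability at least $1/2$. In that case, $X_k\cdot Z+|Z|^2/2$ lies in $(0,C]$ with conditional probability at least $1/4$. Hence $\E[p_k]\ge c$.

The function $\phi$ is $\ell_+^2\sqrt r$-Lipschitz, and $\langle\pi,\phi\rangle\ge cr$. Therefore
\[
\E[p_k\phi(X_k)]\ge\langle\pi,\phi\rangle\,\E[p_k]-\E\big|\phi(X_k)-\langle\pi,\phi\rangle\big|\ge cr-C\sqrt r\,\big(1+W_2(\psi_k,\pi)\big).
\]
The sequence $\E[S_k]$ is bounded by Lemma~\ref{lem:apriori}. Averaging over $k$, we get
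\[
\liminf_{N\to\infty}\frac1N\sum_{k<N}W_2(\psi_k,\pi)\ge c\sqrt r-C.
\]
We conclude by Jensen's inequality and the transport inequality.
\end{proof}

\begin{remark}\label{rem:gibbs}
Theorem~\ref{thm:main} is not a general property of reversible kernels. Take $\pi=\mathcal N(0,\Id)$, $n\ge2$ and $X_0\sim\pi$. At each iteration, draw two independent uniform indices, and resample the larger of the two corresponding coordinates from $\mathcal N(0,1)$. This is a random scan Gibbs sampler which selects its kernel from a random list of $K=2$ candidates.

The conditional mean increment of $\sum_iX_k^i$ is $-\phi(X_k)$, where $\phi(x)=n^{-2}\sum_{i,j}\max(x_i,x_j)$. Each coordinate of $X_N$ is one of $n+N$ standard normal variables, so $\E[\sum_iX_N^i]=o(N)$. The time average of $\E[\phi(X_k)]$ thus tends to $0$. But $\langle\pi,\phi\rangle\ge c$, and $\phi$ is $2/\sqrt n$-Lipschitz. The long-run averages of $W_2^2(\psi_k,\pi)$ and of $h_k$ are therefore at least $cn$. For RWM, by Corollary~\ref{cor:menu}(a), the same freedom of choice costs only a constant.
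\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:apriori}}\label{app:A}

Since $\langle\pi,\nabla U\rangle=0$ and $\langle\pi,|x|^2\rangle\le n/\rho$, we have $|\nabla U(x)|\le L(|x|+\sqrt{n/\rho})$. Let $\gamma_x=\mathcal N(x,\Id)$. By \eqref{eq:H1}, $|H(\gamma_x|\pi)-U(x)|\le Cn$. As $W_2(\gamma_x,\pi)\ge|x|$, the transport inequality and \eqref{eq:H2} give
\[
\frac\rho2|x|^2\le H(\gamma_x|\pi)\le\frac1{2\rho}\big(|\nabla U(x)|+(L+1)\sqrt n\big)^2 .
\]
This proves \eqref{eq:growth}, and hence \eqref{eq:regular} for $\nu=\pi$.

For the moments, we use the Lyapunov function $\Psi=e^{U/2}$ of \cite{RT}. Let $\Sigma\in\mathcal S$ and $Z\sim\mathcal N(0,\Sigma/n)$. Then
\[
\frac{P_\Sigma\Psi(x)}{\Psi(x)}=1+\E\big[\chi\big(U(x)-U(x+Z)\big)\big],\qquad\chi(u)=(1\wedge e^u)(e^{-u/2}-1).
\]
The function $\chi$ is bounded, tends to $-1$ at $+\infty$, and tends to $0$ at $-\infty$. Its argument is the sum of $-\nabla U(x)\cdot Z$ and of a remainder whose $L^1$ norm is at most $L\ell_+^2/2$. The first term is centered Gaussian with variance at least $\ell_-^2|\nabla U(x)|^2/n$. The expectation therefore tends uniformly to $-1/2$ as $|\nabla U(x)|/\sqrt n\to\infty$. With \eqref{eq:growth}, this gives
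\[
P_\Sigma\Psi\le\tfrac34\Psi+e^{Cn}\qquad\text{for all }\Sigma\in\mathcal S .
\]
By \eqref{eq:H3} and \eqref{eq:growth}, $\E[\Psi(X_0)]\le e^{Rn}\int e^{-U/2}\le e^{Cn}$. Hence $\sup_k\E[\Psi(X_k)]\le e^{Cn}$, which implies the moment bound.

By the symmetry of $Z$ and Jensen's inequality,
\[
\E[\alpha(x,x+Z)]\ge\E\big[1_{\{\nabla U(x)\cdot Z\le0\}}e^{-L|Z|^2/2}\big]\ge\alpha_0:=\tfrac12e^{-L\ell_+^2/2}.
\]
Separating rejected and accepted moves, we get $\psi_{k+1}\le(1-\alpha_0)\psi_k+(Cn)^{n/2}$. Since $\psi_0\le e^{Cn}$, the upper bound in \eqref{eq:regular} follows.

Finally, $|X_k|\le C\sqrt n$ with probability at least $1/2$. On this event, by \eqref{eq:growth}, the density of an accepted move from $X_k$ to $x$ is at least $e^{-Cn(n+|x|^2)}$. This gives the lower bound for $\psi_{k+1}$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:B}

The case $s=0$ is immediate, so let $0<s\le s_*$. The potential of $\pi_s^y$ is $U(x)+|x-y|^2/(2s)$, whose Hessian is at least $\Id/(2s)$.

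(i) Differentiating $\pi_s(y)=\E[e^{-U(y-B_s)}]$ gives the formula for $\nabla U_s$, as well as
\[
\nabla^2U_s(y)=\langle\pi_s^y,\nabla^2U\rangle-\operatorname{Cov}_{\pi_s^y}(\nabla U).
\]
By the Poincar\'e inequality, the covariance is at most $2sL^2\Id\le L\,\Id$. The bound on $\nabla U_s$ follows from $\langle\pi_s,\nabla U_s\rangle=0$ and $\langle\pi_s,|y|^2\rangle\le Cn$.

(ii) The transport inequality gives $W_2^2(\mu_s^y,\pi_s^y)\le4sH(\mu_s^y|\pi_s^y)$. We integrate in $y$ and use the chain rule.

(iii) This is the contraction along the heat flow used in \cite{CCSW}. By convolution, $\pi_s$ satisfies a logarithmic Sobolev inequality with constant $\rho/(1+\rho s)$. Hence
\[
\frac{d}{ds}H_s(\mu)=-\frac12\int\Big|\nabla\ln\frac{\mu_s}{\pi_s}\Big|^2d\mu_s\le-\frac{\rho}{1+\rho s}H_s(\mu),
\]
and it remains to integrate.

(iv) For $0<t\le s$, set $\mu^{(t)}=\int\pi_t^y\,\mu_t(dy)$. By (ii), $W_2^2(\mu,\mu^{(t)})\le4tH_0(\mu)$, which tends to $0$ with $t$. By data processing, $H(\mu^{(s)}|\pi)\le H_s(\mu)$, so that $W_2^2(\mu^{(s)},\pi)\le2H_s(\mu)/\rho$. It thus suffices to prove that
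\[
W_2(\mu^{(t)},\mu^{(2t)})\le4\sqrt{tH_t(\mu)}\qquad(0<t\le s/2).
\]
Let $\tilde\mu=\int(\pi_t)_t^y\,\mu_{2t}(dy)$. Since $\nabla^2U_t\ge-2L\,\Id$ and $t\le1/(4L)$, the proof of (ii) applies to the pair $(\mu_t,\pi_t)$ and gives $W_2^2(\mu_t,\tilde\mu)\le4tH_t(\mu)$. By the Markov property of Brownian motion, $\mu^{(2t)}=\int\pi_t^y\,\tilde\mu(dy)$. Finally, $|\nabla\ln(\pi_t^y/\pi_t^{y'})|=|y-y'|/t$. The transport and logarithmic Sobolev inequalities then give $W_2(\pi_t^y,\pi_t^{y'})\le2|y-y'|$, which concludes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A.Q. Wang. Explicit convergence bounds for Metropolis Markov chains: Isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} \textbf{34} (2024) 4022--4071.

\bibitem{AM} C. Andrieu and \'E. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} \textbf{16} (2006) 1462--1505.

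\bibitem{AR} Y.F. Atchad\'e and J.S. Rosenthal. On adaptive Markov chain Monte Carlo algorithms. \emph{Bernoulli} \textbf{11} (2005) 815--828.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Bax} P.H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.} \textbf{15} (2005) 700--738.

\bibitem{BR} A. Brown and J.S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{Proceedings of the 35th Conference on Learning Theory}, 2022.

\bibitem{Craiu} R.V. Craiu, L. Gray, K. {\L}atuszy\'nski, N. Madras, G.O. Roberts and J.S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. \emph{Ann. Appl. Probab.} \textbf{25} (2015) 3592--3623.

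\bibitem{Eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} \textbf{176} (2020) 737--755.

\bibitem{HST} H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. \emph{Bernoulli} \textbf{7} (2001) 223--242.

\bibitem{HR} J. Hofstadler and D. Rudolf. Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.

\bibitem{JLM2} B. Jourdain, T. Leli\`evre and B. Miasojedow. Optimal scaling for the transient phase of Metropolis Hastings algorithms: The longtime behavior. \emph{Bernoulli} \textbf{20} (2014) 1930--1978.

\bibitem{JLM1} B. Jourdain, T. Leli\`evre and B. Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: The mean-field limit. \emph{Ann. Appl. Probab.} \textbf{25} (2015) 2263--2300.

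\bibitem{LV} P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} \textbf{173} (2000) 361--400.

\bibitem{RGG} G.O. Roberts, A. Gelman and W.R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} \textbf{7} (1997) 110--120.

\bibitem{RR} G.O. Roberts and J.S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{J. Appl. Probab.} \textbf{44} (2007) 458--475.

\bibitem{RT} G.O. Roberts and R.L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} \textbf{83} (1996) 95--110.

\bibitem{RU} D. Rudolf and M. Ullrich. Positivity of hit-and-run and related algorithms. \emph{Electron. Commun. Probab.} \textbf{18} (2013), no.~49.

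\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit? Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} \textbf{66} (2020) 302--323.

\bibitem{TL} H. Touchette and S. Lloyd. Information-theoretic limits of control. \emph{Phys. Rev. Lett.} \textbf{84} (2000) 1156--1159.

\end{thebibliography}

\end{document}
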